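\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[UKenglish]{babel}
\usepackage{a4wide}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\renewcommand{\Pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\size}[1]{\mathsf{size}(#1)}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Rnn}{\mathbb{R}_{\ge 0}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{Sparsification of Monotone $k$-Submodular Functions\\
by Doubling or Deleting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparsification, which began with the work of Bencz\'ur and Karger on graph
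cuts~[STOC'96], replaces a long sum of functions by a short weighted one.
Kudla and \v{Z}ivn\'y sparsified sums of monotone $k$-submodular functions of
low curvature by means of an approximation scheme for a ratio maximisation
problem. We give a short proof of their result. Our sparsifier maximises no
ratio: a fair coin doubles or deletes each summand for as long as an explicit
condition holds. The expected running time is linear.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Bencz\'ur and Karger~\cite{BK96} showed that every graph has a sparse weighted
subgraph with nearly the same cut values. Results of the same kind are now
known for Laplacians~\cite{ST11}, hypergraph cuts~\cite{KK15}, and sums of
norms~\cite{JLLS23}.

All of these concern sums of non-negative functions. Let $\cD$ be a finite
set and let $F=\sum_{i=1}^N f_i$, where each $f_i:\cD\to\Rnn$ is given by an
evaluation oracle and $F$ is not identically zero. Inequalities between
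functions are meant pointwise. A vector $w\in\Rnn^N$ is an
\emph{$\eps$-sparsifier} if $F'=\sum_{i=1}^N w_if_i$ satisfies
\[
  (1-\eps)F'\ \le\ F\ \le\ (1+\eps)F'.
\]
We write $\size{w}$ for the number of non-zero entries of $w$. Rafiey and
Yoshida~\cite{RY22} sparsified sums of submodular set functions by sampling
each $f_i$ according to its \emph{peak contribution}
\[
  p_i\ =\ \max_{x\in\cD,\ F(x)\neq 0}\ \frac{f_i(x)}{F(x)}.
\]
The obstacle to an efficient algorithm is the computation of these maxima.
Kudla and \v{Z}ivn\'y~\cite{KZ23} overcame it for monotone $k$-submodular
functions of low curvature. They replace $f_i$ and $F$ by modular functions,
design an FPTAS for maximising the ratio of two modular functions, show that
its output nearly maximises $f_i/F$, and sample with the resulting estimates.

Later work has concentrated on worst-case bounds for set functions on $n$
elements. For monotone submodular summands, Kenneth and
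Krauthgamer~\cite{KK24} gave a short proof of the size bound $\cO(n^2/\eps^2)$,
which Khanna, Putterman, and Sudan~\cite{KPS24} improved to
$\widetilde{\cO}(n/\eps^2)$. Bao et al.~\cite{BCCHZ26} obtained
$\cO(n^2\log n/\eps^2)$ without monotonicity. These bounds do not imply that
of~\cite{KZ23}, which holds for every $k$ and scales with $\sum_i p_i$. For
instance, if $f_i(S)=|S|$ for all $i$, then $\sum_ip_i=1$, while the sampling
scores of~\cite{KK24} add up to $n$. We know of no other proof of the result
of~\cite{KZ23}.

\paragraph{Contributions}

Our main contribution is a simpler proof of that result. The point is that a
summand can be sampled without knowing its sampling probability. It suffices
to decide whether its weight can safely be doubled, and for functions of low
curvature a single formula does this. The ratio maximisation problem, its
FPTAS, and the transfer of approximate maximisers are then unnecessary.

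To state the result, we take $\cD=\{0,\dots,k\}^n$. A point $x\in\cD$ encodes
the $k$ disjoint sets $\{e: x_e=j\}$, $1\le j\le k$. The operations $\sqcap$
and $\sqcup$ act on each coordinate as $\min$ and $\max$, except that both
return $0$ on two distinct non-zero labels. A function $f$ on $\cD$ is
\emph{$k$-submodular}~\cite{HK12} if
\begin{equation}\label{eq:ksub}
  f(x\sqcap y)+f(x\sqcup y)\ \le\ f(x)+f(y)\qquad\forall x,y\in\cD.
\end{equation}
Let $x[e\mapsto j]$ be $x$ with coordinate $e$ set to $j$. For $x_e=0$ and
$0\le j\le k$, the \emph{marginal gain} is
$\Delta_{e,j}f(x)=f(x[e\mapsto j])-f(x)$; in particular,
$\Delta_{e,0}f(x)=0$. We call $f$ \emph{monotone} if all marginal gains are
non-negative. Write $x\preceq y$ if $x$ arises from $y$ by setting some
coordinates to $0$. Applying~\eqref{eq:ksub} to $x[e\mapsto j]$ and $y$ gives
\emph{diminishing returns}:
\begin{equation}\label{eq:dr}
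  \Delta_{e,j}f(y)\ \le\ \Delta_{e,j}f(x)
  \qquad\text{whenever } x\preceq y \text{ and } y_e=0.
\end{equation}
The \emph{curvature} of a monotone $k$-submodular function $f$ is the least
$c_f\in[0,1]$ such that
\begin{equation}\label{eq:curv}
  \Delta_{e,j}f(y)\ \ge\ (1-c_f)\,\Delta_{e,j}f(\zero)
  \qquad\text{whenever } y_e=0.
\end{equation}
It is \emph{low} if $c_f<1$. Summing~\eqref{eq:curv} shows that
$c_F\le\max_i c_{f_i}$.

\begin{theorem}\label{thm:main}
Let $F=\sum_{i=1}^Nf_i$, where each $f_i:\{0,\dots,k\}^n\to\Rnn$ is monotone,
$k$-submodular, and of low curvature. Let $\eps,\delta\in(0,1)$ and
$c\in[c_F,1)$ be given, and put
\begin{equation}\label{eq:q}
  q_i\ =\ \frac{p_i}{(1-c_{f_i})(1-c)}.
\end{equation}
With $nk+1$ oracle calls to each $f_i$ and an expected $\cO(Nnk)$ arithmetic
operations (at worst $\cO(Nnk\log(2N))$), one can compute a random vector $w$
such that
\begin{enumerate}[label=(\roman*)]
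  \item $\Pr{\text{$w$ is an $\eps$-sparsifier}}\ge 1-\delta$;
  \item $\Ex{\size{w}}=
    \cO\left(\frac{n\log(k+1)+\log\frac1\delta}{\eps^2}\sum_{i=1}^Nq_i\right)$;
  \item $\Pr{\size{w}\le\frac32\Ex{\size{w}}}\ge 1-4\eps^2$.
\end{enumerate}
Moreover, numbers $\widehat p_i$ with $p_i\le\widehat p_i\le 2q_i$ can be
computed in deterministic polynomial time.
\end{theorem}

For $c=c_F$ these are the guarantees of~\cite[Section~3 and Corollary~6]{KZ23},
with the same dependence on the curvatures and with $f_i(\zero)>0$ allowed.
Unlike the algorithm there, ours need not know the $c_{f_i}$, and the bounds on
the number of operations used to find $w$ do not depend on the function
values. As a secondary contribution, Appendix~\ref{app:greedy} shows that low
curvature is needed only for $F$.

The ingredients are known. The modular bounds~\eqref{eq:sandwich} appear
in~\cite[Lemma~2.1]{IJB13} for $k=1$ and in~\cite{KZ23} for all $k$. That a
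ratio of modular functions is easily compared with a threshold is the starting
point of the FPTAS in~\cite{KZ23}. Doubling or deleting is the ``Russian
roulette'' of Monte Carlo simulation (see~\cite{AK90}). It has been used to
sparsify graphs~\cite{ADKKP16}, and the closest relative of our loop is the
resparsification game of Kyng et al.~\cite{KPPS17}. What we add is the use of
the threshold comparison as the stopping rule of the roulette. Everything
needed is proved below, apart from the Chernoff and Chebyshev inequalities.

\section{The Core Algorithm}
\label{sec:core}

In this section $\cD$ is any finite set, the $f_i:\cD\to\Rnn$ are arbitrary,
and $q_i\ge p_i$ are any numbers. A \emph{test} for $(f_i,q_i)$ is a
deterministic procedure $T_i$ that accepts or rejects each $t>0$, subject to
\[
  T_i(t)\text{ accepts}\ \Longrightarrow\ tf_i\le F,
  \qquad\qquad
  T_i(t)\text{ rejects}\ \Longrightarrow\ tq_i>1.
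\]
Algorithm~\ref{alg:core} sees the functions only through such tests. It is
told neither $p_i$ nor $q_i$.

\begin{algorithm}[htbp]
\begin{algorithmic}[1]
  \Require Tests $T_1,\dots,T_N$; parameters $\eps,\delta\in(0,1)$
  \State $\kappa\gets\lceil 12\eps^{-2}\ln(2|\cD|/\delta)\rceil$
  \For{$i=1,\dots,N$}
    \State $w_i\gets 1$
    \While{$0<2w_i\le\eps^2N$ and $T_i(2\kappa w_i)$ accepts}
      \State toss a fair coin; set $w_i\gets 2w_i$ on heads and
             $w_i\gets 0$ on tails
    \EndWhile
  \EndFor
  \State \Return $w$
\end{algorithmic}
\caption{Doubling or Deleting}
\label{alg:core}
\end{algorithm}

\begin{theorem}\label{thm:core}
Algorithm~\ref{alg:core} calls each test at most twice in expectation and never
more than $\log_2N$ times. Its output satisfies
\begin{enumerate}[label=(\roman*)]
  \item $\Pr{\text{$w$ is an $\eps$-sparsifier}}\ge 1-\delta$;
  \item $\Ex{\size{w}}\le 3\kappa\sum_{i=1}^Nq_i$;
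  \item $\Pr{\size{w}\le\frac32\Ex{\size{w}}}\ge 1-4\eps^2$.
\end{enumerate}
\end{theorem}

The next lemma says that the loop performs importance sampling.
Theorem~\ref{thm:core} follows from it by the usual concentration
argument~\cite{RY22,KZ23}, which is written out in Appendix~\ref{app:core}.

\begin{lemma}\label{lem:loop}
For each $i$ there is a non-random integer $W_i\ge1$ such that $w_i=W_i$ with
probability $1/W_i$ and $w_i=0$ otherwise. Furthermore,
\begin{enumerate}[label=(\alph*)]
  \item if $W_i>1$, then $W_i\le\eps^2N$ and $W_if_i\le F/\kappa$;
  \item $1/W_i\le 2/(\eps^2N)+2\kappa q_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W_i=2^m$ be the final value of $w_i$ when every toss is heads. The loop
ends with this value after $m$ heads in a row, and with $0$ otherwise. If
$m\ge1$, the loop condition holds at $W_i/2$, which gives~(a). The condition
fails at $W_i$, so $2W_i>\eps^2N$ or $2\kappa W_iq_i>1$, which gives~(b).
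\end{proof}

\begin{remark}
If $q_i$ is known, then ``accept if and only if $tq_i\le1$'' is a test. Hence
Algorithm~\ref{alg:core} also achieves the guarantees
of~\cite[Theorem~3 and Corollary~6]{KZ23} for arbitrary non-negative summands.
(The proofs there use non-negativity as well.)
\end{remark}

\begin{remark}
The cap $\eps^2N$ on the weights is what secures~(iii), and some such
precaution is needed. The algorithm of~\cite{KZ23} keeps $f_i$ with probability
$\min\{1,\kappa'p_i\}$ for a certain $\kappa'>2$. For $N=2$ and
$f_2=F/(4\kappa')$, the size of its output has mean $5/4$ and equals $2$ with
probability $1/4$. That algorithm therefore violates~(iii) when $\eps<1/4$.
\end{remark}

\section{Monotone \texorpdfstring{$k$}{k}-Submodular Functions of Low Curvature}
\label{sec:curvature}

We return to the setting of Theorem~\ref{thm:main}, with $q_i$ as
in~\eqref{eq:q}. All that is missing is a test.

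\begin{lemma}\label{lem:test}
The following is a test for $(f_i,q_i)$: given $t$, put $h=tf_i-(1-c)F$ and
accept if and only if
\begin{equation}\label{eq:test}
  h(\zero)+\sum_{e=1}^n\ \max_{0\le j\le k}\Delta_{e,j}h(\zero)\ \le\ 0.
\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{subsec:main}

Query every $f_i$ at the $nk+1$ points with at most one non-zero coordinate,
and add up the answers to obtain $F$ at these points. After that,
evaluating~\eqref{eq:test} takes $\cO(nk)$ operations.
Theorem~\ref{thm:core} with $|\cD|=(k+1)^n$ gives the running time and
(i)--(iii).

The sparsifier does not use the estimates $\widehat p_i$, but the same loop
without the coin and the cap yields them. If all queried values of $f_i$
vanish, then $f_i=0$ by~\eqref{eq:dr} and we put $\widehat p_i=0$. Otherwise,
start from $t=1$, double $t$ while $T_i(2t)$ accepts, and put
$\widehat p_i=1/t$. We have $tp_i\le1$ throughout and $2tq_i>1$ at the end, so
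$p_i\le\widehat p_i\le2q_i$. If $x$ is a queried point with $f_i(x)>0$, there
are at most $\log_2(F(x)/f_i(x))$ doublings, which is polynomial in the bit
length of the oracle answers. \qed

\subsection{Proof of Lemma~\ref{lem:test}}

Write $x^{<e}=(x_1,\dots,x_{e-1},0,\dots,0)$. For any function $f$ on $\cD$,
compare the telescoping sum for $f(x)$ with its modular approximation:
\[
  f(x)=f(\zero)+\sum_{e=1}^n\Delta_{e,x_e}f(x^{<e}),
  \qquad
  \bar f(x):=f(\zero)+\sum_{e=1}^n\Delta_{e,x_e}f(\zero).
\]
If $f$ is non-negative, monotone, and $k$-submodular, then \eqref{eq:dr}
and~\eqref{eq:curv}, applied term by term, give
\begin{equation}\label{eq:sandwich}
  (1-c_f)\bar f\ \le\ f\ \le\ \bar f.
\end{equation}
The coordinates of $x$ can be chosen independently, so the left-hand side
of~\eqref{eq:test} is the maximum of $\bar h=t\bar f_i-(1-c)\bar F$ over $\cD$.
If $t$ is accepted, then
\[
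  tf_i\ \le\ t\bar f_i\ \le\ (1-c)\bar F\ \le\ F.
\]
If $t$ is rejected, then some $x$ satisfies
\[
  \frac{tf_i(x)}{1-c_{f_i}}\ \ge\ t\bar f_i(x)\ >\ (1-c)\bar F(x)
  \ \ge\ (1-c)F(x).
\]
In particular $F(x)\ge f_i(x)>0$, and dividing by $(1-c)F(x)$ gives $tq_i>1$.
\qed

{\small
\begin{thebibliography}{99}

\bibitem{ADKKP16}
I.~Abraham, D.~Durfee, I.~Koutis, S.~Krinninger, and R.~Peng.
On fully dynamic graph sparsifiers.
In \emph{Proc. FOCS'16}, 2016. arXiv:1604.02094.

\bibitem{AK90}
J.~Arvo and D.~Kirk.
Particle transport and image synthesis.
\emph{Computer Graphics}, 24(4), 1990.

\bibitem{BIWB16}
W.~Bai, R.~Iyer, K.~Wei, and J.~Bilmes.
Algorithms for optimizing the ratio of submodular functions.
In \emph{Proc. ICML'16}, pages 2751--2759, 2016.

\bibitem{BCCHZ26}
Z.~Bao, D.~Cai, X.~Chen, Y.~He, and C.~Zhang.
Nearly optimal submodular sparsification, with and without cardinality
constraints. 2026. arXiv:2606.20777.

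\bibitem{BK96}
A.~A. Bencz\'ur and D.~R. Karger.
Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time.
In \emph{Proc. STOC'96}, pages 47--55, 1996.

\bibitem{DP09}
D.~P. Dubhashi and A.~Panconesi.
\emph{Concentration of Measure for the Analysis of Randomized Algorithms}.
Cambridge University Press, 2009.

\bibitem{HK12}
A.~Huber and V.~Kolmogorov.
Towards minimizing $k$-submodular functions.
In \emph{Proc. ISCO'12}, 2012.

\bibitem{IJB13}
R.~Iyer, S.~Jegelka, and J.~Bilmes.
Curvature and optimal algorithms for learning and minimizing submodular
functions. In \emph{Proc. NIPS'13}, 2013. arXiv:1311.2110.

\bibitem{JLLS23}
A.~Jambulapati, J.~R. Lee, Y.~P. Liu, and A.~Sidford.
Sparsifying sums of norms.
In \emph{Proc. FOCS'23}, 2023. arXiv:2305.09049.

\bibitem{KK24}
Y.~Kenneth and R.~Krauthgamer.
Cut sparsification and succinct representation of submodular hypergraphs.
In \emph{Proc. ICALP'24}, 2024. arXiv:2307.09110.

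\bibitem{KPS24}
S.~Khanna, A.~Putterman, and M.~Sudan.
Almost-tight bounds on preserving cuts in classes of submodular hypergraphs.
In \emph{Proc. ICALP'24}, 2024.

\bibitem{KK15}
D.~Kogan and R.~Krauthgamer.
Sketching cuts in graphs and hypergraphs.
In \emph{Proc. ITCS'15}, 2015.

\bibitem{KZ23}
J.~Kudla and S.~\v{Z}ivn\'y.
Sparsification of monotone $k$-submodular functions of low curvature.
2023. arXiv:2302.03143.

\bibitem{KPPS17}
R.~Kyng, J.~Pachocki, R.~Peng, and S.~Sachdeva.
A framework for analyzing resparsification algorithms.
In \emph{Proc. SODA'17}, 2017. arXiv:1611.06940.

\bibitem{NET21}
S.~M. Nikolakaki, A.~Ene, and E.~Terzi.
An efficient framework for balancing submodularity and cost.
In \emph{Proc. KDD'21}, 2021.

\bibitem{PHWV21}
P.~Perrault, J.~Healey, Z.~Wen, and M.~Valko.
On the approximation relationship between optimizing ratio of submodular (RS)
and difference of submodular (DS) functions. 2021. arXiv:2101.01631.

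\bibitem{RY22}
A.~Rafiey and Y.~Yoshida.
Sparsification of decomposable submodular functions.
In \emph{Proc. AAAI'22}, 2022. arXiv:2201.07289.

\bibitem{ST11}
D.~A. Spielman and S.-H. Teng.
Spectral sparsification of graphs.
\emph{SIAM Journal on Computing}, 40(4), 2011.

\bibitem{WZ16}
J.~Ward and S.~\v{Z}ivn\'y.
Maximizing $k$-submodular functions and beyond.
\emph{ACM Transactions on Algorithms}, 12(4), 2016.

\end{thebibliography}
}

\appendix

\section{Proof of Theorem~\ref{thm:core}}
\label{app:core}

We use the Chernoff bound in the following form~\cite[Theorem~1.1]{DP09}: if
$X$ is a finite sum of independent random variables with values in $[0,b]$ and
$\mu=\Ex{X}$, then $\Pr{|X-\mu|>\eta\mu}\le2e^{-\eta^2\mu/(3b)}$ for
$0<\eta<1$.

The $r$th call of $T_i$ requires $r-1$ heads in a row and $2^r\le\eps^2N$. This
gives both bounds on the number of calls. The $w_i$ are independent, and
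$\Ex{w_i}=1$ by Lemma~\ref{lem:loop}.

(i) Fix $x\in\cD$. If $F(x)=0$, then $F'(x)=0$. Otherwise, by
Lemma~\ref{lem:loop}(a), each term $w_if_i(x)$ of $F'(x)$ is a non-negative
constant or lies in $[0,F(x)/\kappa]$. Split the constants into pieces that lie
in this interval. The Chernoff bound gives
\[
  \Pr{|F'(x)-F(x)|>\tfrac{\eps}{2}F(x)}
  \ \le\ 2e^{-\eps^2\kappa/12}\ \le\ \delta/|\cD|.
\]
By the union bound, $|F'-F|\le\eps F/2$ with probability at least $1-\delta$.
In that event $F/2\le F'$, so $|F'-F|\le\eps F'$.

(ii) Evaluating the ratios $f_i/F$ at one common point shows that
$\sum_iq_i\ge\sum_ip_i\ge1$. Since $\kappa\ge2/\eps^2$,
Lemma~\ref{lem:loop}(b) gives
\[
  s:=\Ex{\size{w}}=\sum_{i=1}^N\frac1{W_i}
  \ \le\ \frac{2}{\eps^2}+2\kappa\sum_{i=1}^Nq_i
  \ \le\ 3\kappa\sum_{i=1}^Nq_i.
\]

(iii) If $\eps^2N<1$, no coin is tossed and $\size{w}=s$. Otherwise every $W_i$
is at most $\eps^2N$, so $s\ge1/\eps^2$. As a sum of independent indicators,
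$\size{w}$ has variance at most $s$. By Chebyshev's inequality,
$\Pr{\size{w}>\frac32s}\le4/s\le4\eps^2$. \qed

\section{Summands of Arbitrary Curvature}
\label{app:greedy}

This appendix is not needed for Theorem~\ref{thm:main}. It shows that a
different test removes the assumption on the $c_{f_i}$. The argument combines
the greedy analysis of Ward and \v{Z}ivn\'y~\cite{WZ16} with the cost scaling
of~\cite{NET21}. For $k=1$, greedy algorithms for ratios whose guarantee
involves only one curvature appear in~\cite{BIWB16,PHWV21}.

\begin{theorem}
Let the $f_i$ be non-negative, monotone, and $k$-submodular, and let
$c\in[c_F,1)$ be given. Then guarantees (i)--(iii) of Theorem~\ref{thm:main}
can be achieved with $q_i=2p_i/(1-c)$, using an expected $\cO(Nnk)$ oracle
calls and arithmetic operations.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:core}, it suffices to give a test for $(f_i,q_i)$ of cost
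$\cO(nk)$. Write $f=f_i$ and $G=(1-c)\bar F$, so that $(1-c)F\le G\le F$
by~\eqref{eq:sandwich}. The coefficients $G(\zero)$ and
$g_{e,j}=\Delta_{e,j}G(\zero)$ are computed once, as in
Section~\ref{subsec:main}. Given $t$, build $a\in\cD$ by choosing, for
$e=1,\dots,n$ in turn, a label $a_e=j\in\{0,\dots,k\}$ that maximises
$t\Delta_{e,j}f(a^{<e})-g_{e,j}$. Accept if and only if $2tf(a)\le G(a)$.

If $t$ is rejected, then $2tf(a)>(1-c)F(a)$, so $F(a)\ge f(a)>0$ and $tq_i>1$.

Suppose that $t$ is accepted. Fix $x\in\cD$ and let
$z^e=(a_1,\dots,a_e,x_{e+1},\dots,x_n)$, so that $z^0=x$ and $z^n=a$. By
monotonicity and~\eqref{eq:dr},
\[
  f(z^{e-1})-f(z^e)\ \le\ \Delta_{e,x_e}f(z^e[e\mapsto0])
  \ \le\ \Delta_{e,x_e}f(a^{<e}).
\]
The choice of $a_e$ therefore gives
\[
  t\bigl(f(z^{e-1})-f(z^e)\bigr)-g_{e,x_e}
  \ \le\ t\Delta_{e,a_e}f(a^{<e})-g_{e,a_e}.
\]
Summing over $e$ and subtracting $G(\zero)$ from both sides, we obtain
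\[
  tf(x)-tf(a)-G(x)\ \le\ tf(a)-tf(\zero)-G(a).
\]
Hence $tf(x)-G(x)\le2tf(a)-G(a)\le0$, and so $tf\le G\le F$.
\end{proof}

\end{document}
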